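# Conditional Independence Testing After the k-NN Estimator Has Collapsed: Critical Dimensions and Tail Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor estimators of conditional mutual information (CMI) collapse to zero when the conditioning set is large. We ask what the associated permutation test does after this collapse. We consider the MS$_{0-\infty}$ estimator on rank-transformed mixed-type data with $n$ samples and $d$ irrelevant continuous conditioning variables. The estimate tends to zero once $d\gg\log n$, but the test can survive exponentially longer. For Gaussian variables with correlation $r>0$ and the usual choice of $k$, its power falls from one to zero exactly at $d\asymp n^{1+r}/(\log n)^r$, beyond the sample size. The reason is that the test turns into a test of tail dependence. For a general class of distributions with tail dependence coefficient $\eta$, it rejects up to $d\approx(nk)^\eta$. The same mechanism makes it reject true null hypotheses with a continuous confounder and miss the relation $Y=X^2$.

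## 1 Introduction

Constraint-based causal discovery relies on conditional independence tests (CITs), often with conditioning sets that contain irrelevant variables. A common non-parametric test compares a $k$-nearest-neighbor ($k$-NN) estimate of the CMI with its values on locally permuted data (Runge 2018). Popescu, Gerhardus and Runge (2023) adapt this test to mixed continuous-categorical data through their estimator MS$_{0-\infty}$, a variant of the estimator of Mesner and Shalizi (2021).

The literature gives two different impressions of how dimension affects such tests. Mesner and Shalizi show that their estimate tends to zero as the conditioning set grows, and Popescu et al. point out that this bias can cause false conclusions of independence. Yet in the experiments of Runge (2018), irrelevant conditioning variables hardly reduce power. The two findings are compatible, since the surrogate estimates collapse as well. This raises our question: *once the estimate has collapsed, what does the test detect, and up to which dimension?*

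We contribute (1) the leading term of the collapsed estimate, which depends only on the joint extremes of $X$ and $Y$, (2) critical dimensions for the test, including the exact logarithmic factor in the Gaussian case, and (3) conditions under which the test gives the wrong answer with probability tending to one.

## 2 Background and related work

### 2.1 Preliminaries

We observe $n$ iid copies of $(X,Y,Z)$, where $X,Y$ are real and $Z=(C,U,V)$ has three parts.

- $C$ is categorical. Its finitely many values $\gamma$ have probabilities $\pi_\gamma>0$ and define *clusters* of sizes $n_\gamma$.
- $U$ is a numeric vector of fixed dimension. The law of $(X,Y,C,U)$ does not depend on $n$. Both $C$ and $U$ may be absent.
- $V$ consists of $d=d_n$ numeric *noise variables*, independent of each other and of $(X,Y,C,U)$.

All numeric components have continuous distribution functions. In preprocessing, each numeric value $w_i$ is replaced by $\hat w_i$, its rank in its column divided by $n$. This is the preprocessing of Runge (2018) and one of the three studied by Popescu et al. We may therefore assume that each numeric component is uniform on $[0,1]$. The abbreviation "w.h.p." means with probability tending to one.

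### 2.2 The estimator and the test

**MS$_{0-\infty}$ estimator.** Points in different clusters have infinite distance. Within a cluster, the maximum norm is used. Let $\rho_i$ be the distance from point $i$ to its $k$-th nearest neighbor in $XYZ$-space. Let $k_{W,i}$ count the other points within distance at most $\rho_i$ in the subspace $W$. Then
$$\hat I=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=g(k_{XYZ,i})+g(k_{Z,i})-g(k_{XZ,i})-g(k_{YZ,i}),$$
where $g$ is the digamma function $\psi$ if $k_{XYZ,i}=k$, and $g=\log$ otherwise.

Popescu et al. set $k=\lfloor k_c(\min_\gamma n_\gamma-1)\rfloor$ with a fixed $k_c\in(0,1)$. We call this the *proportional rule*. Since rank distances are below one, the one-hot estimator of Mesner and Shalizi has the same local terms whenever $k<\min_\gamma n_\gamma$. Our results thus cover it too.

**Permutation schemes.** A surrogate replaces $\hat X_i$ by $\hat X_{\sigma(i)}$, without re-ranking, and gives an estimate $\hat I^*$. We treat two choices of $\sigma$.

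- The *local scheme* is Runge's algorithm applied within clusters (cf. Zan et al. 2022), with a fixed $k_{\rm perm}\ge2$. It is stated in Sec. A of the Supplementary Material (SM).
- The *uniform scheme* permutes each cluster uniformly at random.

Unless stated otherwise, results hold for both. The p-value is the fraction of surrogates with $\hat I^*\ge\hat I$. Its mean is $P(\hat I^*\ge\hat I)$, so our statements that it tends to 0 or 1 in probability hold for any number of surrogates.

### 2.3 Existing theory

**$k$-NN information estimators.** The closest result is Theorem 3.3 of Mesner and Shalizi (2021), on the collapse of the estimate as $d\to\infty$ with $n$ fixed. It gives no rate and does not address testing. Gorle and Weissman (2026) describe a different breakdown, caused by nearly deterministic dependence in fixed dimension.

**Permutation tests.** Berrett and Samworth (2019) analyze a $k$-NN test of unconditional independence in fixed dimension. Kim et al. (2022) and Chen, Hore and Barber (2026) study local permutation tests based on binning. We know of no power analysis of the $k$-NN CMI test in growing dimension.

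**High dimension.** Zhu et al. (2020) show that distance and kernel statistics can degenerate into measures of linear dependence. We find an analogous degeneration, into tail dependence in the sense of Ledford and Tawn (1996). Our starting point is the concentration of distances (Beyer et al. 1999). We also view a maximum-norm graph as an intersection of one-dimensional graphs, as do Bangachev and Bresler (2024).

## 3 The test in high dimension

We first locate the collapse of the estimate, then describe what remains of it, and finally state the consequences for the test. Full proofs are in SM Sec. B.

### 3.1 Motivation: The estimate collapses early

**Proposition 1.** *Let $d/\log n\to\infty$, $k/\log n\to\infty$ and $k<\min_\gamma n_\gamma$. For every law of $(X,Y,C,U)$, we have $\max_i|\xi_i|\to0$ in probability.*

### 3.2 Definition and intuition of the tail quantities

Two independent uniform variables differ by more than $1-t$ with probability $t^2$. A ball of radius $1-t$ in $V$-space therefore holds about a fraction $e^{-dt^2}$ of a cluster. This suggests that the radii in cluster $\gamma$ are close to $1-\varepsilon_\gamma$, where
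$$\varepsilon_\gamma=\sqrt{\log(n_\gamma/k)/d}.$$
At such a radius, $X$ or $Y$ can separate two points only if they lie at opposite ends of its range.

Call a value *$t$-extreme* if it is within $t$ of $\{0,1\}$. With $(X',Y',C')$ an independent copy of $(X,Y,C)$, define
$$\begin{aligned}
m(t)&=P(X\text{ and }Y\text{ are }t\text{-extreme}),\\
m_U(t)&=P(X,\ Y\text{ and some component of }U\text{ are }t\text{-extreme}),\\
p_\gamma(t)&=P(|X-X'|>1-t,\ |Y-Y'|>1-t\mid C=C'=\gamma),
\end{aligned}$$
and $p(t)=\sum_\gamma\pi_\gamma p_\gamma(t)$. Thus $m$ measures the mass in the corners of the unit square, and $p$ the mass of pairs in opposite corners.

### 3.3 Theoretical guarantees

We call a sequence *large* if it grows faster than every power of $\log n$.

**Assumption 2.** Both $d$ and $n^2/d$ are large. Either $k$ follows the proportional rule, or $k$ is deterministic, large and $o(n)$.

Put $\varepsilon=d^{-1/2}$ in the first case and $\varepsilon=\sqrt{\log(n/k)/d}$ in the second. In both cases $\varepsilon_\gamma\asymp\varepsilon$.

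**Assumption 3.** For some $\eta\in(1/2,1]$, the functions $m$ and $p$ are regularly varying at zero with indices $1/\eta$ and $2/\eta$. Moreover, $m_U(t)=O(t^{1/\eta+\tau})$ for some $\tau>0$.

Here $\eta$ is the Ledford–Tawn coefficient of the heaviest corners, and independence corresponds to $\eta=1/2$. The condition on $p$ says that two opposite corners are among the heaviest. The last condition is empty if $U$ is absent.

**Theorem 4.** *Let Assumptions 2 and 3 hold.*

*(a) If $nk\,p(\varepsilon)\to\infty$ and $n\,p(\varepsilon)/m(\varepsilon)\to\infty$, then*
$$\hat I=(1+o_P(1))\sum_\gamma\pi_\gamma\,p_\gamma(\varepsilon_\gamma),$$
*and the p-value tends to 0.*

*(b) If $nk\,p(\varepsilon)\to0$, then w.h.p. no local term $\xi_i$ is positive.*

*(c) If $n\,m(\varepsilon)\to0$, then w.h.p. all local terms of the data and of a surrogate are exactly zero, and the p-value tends to 1. This remains true after adding any number of further noise variables.*

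For any fixed $\tau>0$, part (a) applies when $d\le(nk)^{\eta-\tau}$, and the estimate then has size $d^{-1/\eta+o(1)}$. Part (b) applies when $d\ge(nk)^{\eta+\tau}$. Hence, for the statistic $\max\{\hat I,0\}$ as defined by Mesner and Shalizi, the power drops from one to zero at $d=(nk)^{\eta+o(1)}$. Under the proportional rule, part (c) gives the same conclusion for $\hat I$ itself.

*Proof sketch.* To leading order, $nk\hat I$ counts pairs of $V$-neighbors that lie in opposite corners. There are about $nk\,p(\varepsilon)$ such pairs. Permuting creates few new ones. The local scheme may leave many points fixed, but it moves a positive fraction of them and so destroys a positive fraction of the pairs. ∎

The next result shows that these rejections reflect dependence between $X$ and $Y$.

**Proposition 5.** *Let Assumption 2 hold, let $U$ be absent, and let $X$ and $Y$ be independent given $C$. Then $\hat I=O_P(\varepsilon^4)$. If $n\varepsilon^2\to0$, the p-value tends to 1.*

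Under this null hypothesis, the uniform scheme is an ordinary exchangeable permutation test for every $d$.

We finally treat two tail behaviors outside Assumption 3.

**Theorem 6.** *Let Assumption 2 hold with the proportional rule, and let $C$ and $U$ be absent.*

*(a) (One-sided tails.) Suppose that $m$ is regularly varying with index below 2 and that $p(t)=o(t^2m(t))$. If $n\,m(\varepsilon)\to\infty$, then w.h.p. $\hat I<0$, and the p-value tends to 1.*

*(b) (Bounded densities.) Suppose that the copula density is bounded, and continuous at the corners with values $f_{00},f_{01},f_{10},f_{11}$. Put*
$$A=\frac{f_{00}+f_{01}+f_{10}+f_{11}}4-1,\qquad D=\frac{(f_{00}-1)(f_{11}-1)+(f_{01}-1)(f_{10}-1)}2.$$
*If $d=o(n)$, then $d^2\hat I\to(A+D)\log^2k_c$ in probability. With the uniform scheme, the p-value then tends to 0 if $A+D>0$ and to 1 if $A+D<0$. The same holds for the local scheme when $AD\ge0$. If $d/n\to\infty$, the p-value tends to 1.*

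## 4 Evaluation on four models

We now apply the results under the proportional rule. In each model, the noise variables $V$ are added to the conditioning set.

**"Cluster-dependent Gaussian".** Here $U$ is absent. Given $C=\gamma$, the pair $(X,Y)$ is standard bivariate normal with correlation $r_\gamma$, and $r=\max_\gamma|r_\gamma|\in(0,1)$. The null hypothesis is false, possibly in only one cluster.

**"Continuous confounder".** Here $C$ is absent, $U$ is scalar, and $(X,Y,U)$ is Gaussian with $X$ and $Y$ independent given $U$. Their correlations with $U$ are $r_X,r_Y\in(0,1)$, and $r=r_Xr_Y$. The null hypothesis is true.

**Corollary 7.** *Let $d$ be large and put*
$$d^*=\frac{n^{1+r}}{(\log n)^r}.$$
*In both models, the p-value tends to 0 if $d/d^*\to0$, and to 1 if $d/d^*\to\infty$.*

For $n\ll d\ll d^*$, Proposition 5 and Corollary 7 show that the test separates the first model from independence with both error probabilities tending to zero. It does so with more noise variables than samples. In the second model, the false positive rate tends to one in the same range.

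**"Parabola".** Let $X$ be standard normal and $Y=X^2$. On the uniform scale $Y=|2X-1|$, so $m(t)=t$ and $p(t)=0$ for $t<1/3$. By Theorem 6(a), the power tends to zero throughout the range of Assumption 2.

**"Farlie–Gumbel–Morgenstern".** The copula density $1+\alpha(1-2x)(1-2y)$ with $0<|\alpha|\le1$ has $A=0$ and $D=\alpha^2$. By Theorem 6(b), the power drops from one to zero at $d\asymp n$.

## 5 Discussion and Conclusion

The estimate has collapsed once $d\gg\log n$, while the test can keep rejecting for polynomially large $d$. A bias towards zero therefore does not by itself produce conclusions of independence. With a continuous confounder, it can accompany almost certain false rejection. In the regime of Theorem 4, the test still conditions on the categorical variables, but the numeric conditioning variables have no effect on its leading term beyond setting the radius. What it measures is tail dependence within clusters.

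This matters for benchmarks that measure power with $Z$ independent of $(X,Y)$. High power in such an experiment is no evidence that the test conditions correctly.

Our results are asymptotic and assume ranks, independent noise variables and finitely many clusters. We do not determine the power for polylogarithmic $d$, inside the critical windows, or for the untruncated statistic between parts (b) and (c) of Theorem 4 when $k=o(n)$.

---

# Supplementary Material

## A The local scheme

Write $q=k_{\rm perm}$. The list $\Lambda_i$ consists of $i$, followed by its $q-1$ nearest neighbors in $Z$-space in order of distance. Ties are always broken by index. Algorithm 1 of Runge (2018) proceeds as follows.

1. Shuffle the positions of each list, uniformly and independently.
2. Visit the points in uniformly random order, generated by iid uniform clocks.
3. At point $i$, let $\sigma(i)$ be the first entry of its shuffled list that is not yet a value of $\sigma$. If there is none, take the last entry.

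The map $\sigma$ can have fixed points and need not be injective.

## B Proofs

Write $\ell=\log n$. Implicit constants may depend on the law of $(X,Y,C,U)$, on $k_c$ and on $q$.

Let $\mathcal G$ be generated by the labels $C_i$, the noise $V_i$, and the external randomness of one surrogate. Given $\mathcal G$, the vectors $(X_i,Y_i,U_i)$ are independent, and each of their components is $t$-extreme with probability $O(t)$.

Moments of counts involving these vectors are taken conditionally on $\mathcal G$. We work on a $\mathcal G$-measurable event of probability tending to one, on which $|n_\gamma/n-\pi_\gamma|\le n^{-1/3}$ and the $\mathcal G$-measurable assertions below hold. We compute moments only for counts defined by unranked values. Ranks enter through inequalities that hold w.h.p.

### B.1 Proof of Proposition 1

Fix a small $t>0$ and consider the first $d'=\min(d,n)$ noise columns. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. $|\hat w_i-w_i|\le t/4$ throughout these columns and those of $X,Y,U$.

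Two points are within $1-t/2$ in all $d'$ unranked columns with probability $(1-t^2/4)^{d'}=o(n^{-2})$. Thus w.h.p. all $\hat V$-distances, and hence all radii, exceed $1-t$.

A point with no $2t$-extreme component in $(X,Y,U)$ is within rank distance $1-t$ of every point in these components. By Hoeffding's inequality and a union bound, w.h.p. such points make up a fraction $1-O(t)$ of the first $s$ within-cluster $\hat V$-neighbors of $i$, for all $i$ and all $s\ge k$.

Take $s$ to be the number of these neighbors within $\rho_i$. All four counts then lie in $[(1-O(t))s,\,s]$, so $|\xi_i|=O(t)$. As $t$ is arbitrary, the claim follows. ∎

### B.2 Ranks, neighborhoods and surrogates

From now on Assumption 2 holds. Put $t_0=\sqrt{4\ell/d}$ and $\delta=\ell^{-4}$. Note that $1/t_0$ is large.

**Lemma 8 (ranks).** *W.h.p., for all numeric columns, all $i,j$, and all $t$ with $d^{-1/2}\lesssim t\le t_0$,*
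$$|w_i-w_j|>1-t(1-\delta)\ \Longrightarrow\ |\hat w_i-\hat w_j|>1-t\ \Longrightarrow\ |w_i-w_j|>1-t(1+\delta).$$

*Proof.* Let $h=\ell^{-5}d^{-1/2}$ and let $F_n$ be the empirical distribution function of a column. Apply Bernstein's inequality on a grid of mesh $h/2$ and use monotonicity. This gives $|F_n(u)-u|\le h$ for all $2t_0$-extreme $u$, except with probability $O(\ell^6)\exp(-\Omega(nh^2/t_0))$. The quantity $nh^2/t_0$ is large, so the bound holds w.h.p. in all $O(n^2)$ columns.

If $w_i$ or $\hat w_i=F_n(w_i)$ is $t$-extreme, then $w_i$ is $2t_0$-extreme, and so $|\hat w_i-w_i|\le h\le\delta t/2$. Both implications follow. ∎

Let $N_i(t)$ be the set of other points in the cluster of $i$ at $\hat V$-distance at most $1-t$. This neighbor relation is symmetric. Put
$$\varphi_t(v)=(t-\min\{v,1-v\})_+.$$
For $t<1/2$, this is the probability that a uniform variable differs from $v$ by more than $1-t$.

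**Lemma 9 (neighborhoods).** *Let $t$ depend only on the labels, with $1\lesssim dt^2\le4\ell$. There are variables $B_i^\pm$, binomial given $V_i$ and the labels, such that w.h.p. the following holds for all $i$ in cluster $\gamma$. We have $B_i^-\le|N_i(t)|\le B_i^+$, and both conditional means equal $n_\gamma\exp(-dt^2+O(\ell^{-3}))$.*

*Proof.* Let $B_i^\pm$ count the other points of the cluster within unranked $V$-distance $1-s$ of $i$, where $s=t(1\mp\delta)$. Lemma 8 gives the inequalities.

The success probability is $\prod_{l\le d}(1-\varphi_s(V_{il}))$. We have $E\varphi_s=s^2$ and $E\varphi_s^2=2s^3/3$. The negative logarithm of the product is therefore a sum of independent terms in $[0,2s]$, with mean $ds^2+O(\ell s)$ and variance $O(\ell s)$.

By Bernstein's inequality, it deviates from its mean by more than $\ell^{-3}$ with probability at most $2\exp(-\Omega(\ell^{-7}/s))=o(1/n)$. Finally, $ds^2=dt^2+O(\ell^{-3})$. ∎

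Define $\varepsilon_\gamma^\pm$ by $d(\varepsilon_\gamma^\pm)^2=\log(n_\gamma/k)\pm1/\ell$, and put $t_\gamma^\pm=\varepsilon_\gamma^\pm(1\pm\delta)$. Then $t_\gamma^\pm\sim\varepsilon_\gamma$ and $t_\gamma^+\le t_0$. We omit $\gamma$ when it is the cluster of the point under discussion.

Write $N_i=N_i(\varepsilon^-)$ and $N_i^\circ=N_i(\varepsilon^+)\subseteq N_i$. Define $t_1$ by $n_\gamma e^{-dt_1^2}=\ell^3$. Lemma 9, Chernoff's inequality and union bounds give, w.h.p. for all $i$,
$$N_i(t_0)=\emptyset,\qquad \tfrac12\ell^3\le|N_i(t_1)|\le\tfrac32\ell^3,\tag{1}$$
$$|N_i|=k\big(1+\ell^{-1}+O(\ell^{-2})\big),\qquad|N_i^\circ|=k\big(1-\ell^{-1}+O(\ell^{-2})\big).\tag{2}$$

Call point $i$ *$U$-extreme* if some component of $U_i$ is $2t_0$-extreme. By Lemma 8 and (1), for two points in the same cluster,
$$\text{their }Z\text{-distance equals their }\hat V\text{-distance unless both are }U\text{-extreme.}\tag{3}$$

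**Lemma 10 (surrogates).** *There are $\mathcal G$-measurable index sets $S$, $\Delta_i$ and $\Gamma_i\ni i$, with $\Gamma_i$ inside the cluster of $i$, such that:*

1. *W.h.p., $\sigma(i)\in\Gamma_i$ and $|\Gamma_i|\le2\ell^2$ for all $i$, and each index lies in at most $2\ell^3$ of the sets $\Gamma_i$.*
2. *W.h.p., all $|\Delta_i|\le2\ell^3$, and $\sigma(i)\ne i$ whenever $i\in S$ and $\Delta_i$ contains no $U$-extreme point.*
3. *The smallest fraction $\beta$ of a cluster that belongs to $S$ satisfies $1/\beta=O_P(1)$.*

*Proof.* For the uniform scheme take $\Gamma_i=\{i,\sigma(i)\}$, $\Delta_i=\emptyset$ and $S=\{i:\sigma(i)\ne i\}$. Now consider the local scheme.

*Part 1.* Let $\Gamma_i$ consist of $i$ and its first $M=\lceil\ell^2\rceil$ within-cluster $\hat V$-neighbors. The probability that fewer than $q$ of these neighbors are not $U$-extreme is at most $2^M(O(t_0))^{M-q}=o(1/n)$.

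Since $Z$-distances dominate $\hat V$-distances, (3) then gives $\Lambda_i\subseteq\Gamma_i$ for all $i$. By (1), $\Gamma_i\setminus\{i\}\subseteq N_i(t_1)$. Symmetry of the neighbor relation gives the last assertion.

*Part 2.* Let $\Lambda_i^0$ be the list computed without $U$, and let $\nu(i)\neq i$ be its second entry. Put $L(j)=\{l:j\in\Lambda_l^0\}$. Let $S$ consist of those $i$ whose shuffle puts the second position first and which are visited before all other members of $L(\nu(i))$. Let $\Delta_i=\{l:\nu(i)\in\Gamma_l\}$, a set that contains $i$.

Only points of $\Delta_i$ can have $\nu(i)$ on their list. If none of them is $U$-extreme, their lists are the lists $\Lambda_l^0$, by (3). For $i\in S$, the index $\nu(i)$ is then still unused when $i$ is visited. Hence $\sigma(i)=\nu(i)\ne i$.

*Part 3.* Fix a cluster and a constant $\lambda\ge1$. Consider the graph with neighborhoods $N_i(t)$, where $n_\gamma e^{-dt^2}=\lambda$. By Lemma 9 and Markov's inequality, except with probability $2e^{-\lambda}+3/\lambda+o(1)$, at least $n_\gamma/2$ vertices are not isolated and the squared degrees sum to at most $\lambda^3n_\gamma$.

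Each non-isolated $i$ is adjacent to $\nu(i)$. If $R$ is the range of $\nu$ in this cluster, the Cauchy–Schwarz inequality gives
$$n_\gamma/2\le\sum_{j\in R}\deg j\le(|R|\,\lambda^3n_\gamma)^{1/2}.$$
Thus $|R|\ge n_\gamma/(4\lambda^3)$. Since $\sum_j|L(j)|=qn_\gamma$, at least $n_\gamma/(8\lambda^3)$ elements $j\in R$ have $|L(j)|\le K:=8q\lambda^3$.

For each such $j$, choose one $i(j)$ with $\nu(i(j))=j$. Given the labels and $V$, the event $i(j)\in S$ has probability at least $1/(qK)$. It depends only on the clocks and shuffles of the points in $L(j)$. Each point lies in $q$ of the sets $L(\cdot)$, so each event is independent of all but at most $qK$ of the others.

By Chebyshev's inequality, w.h.p. at least a fraction $1/(2qK)$ of these events occur. Since $\lambda$ can be taken arbitrarily large, part 3 follows. ∎

If $U$ is absent, $\sigma$ itself is $\mathcal G$-measurable. Below, the original data correspond to $\sigma=\mathrm{id}$.

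Among the points counted by $k_{Z,i}$, let $a_i$ be the number farther than $\rho_i$ from $i$ in $X$ only. Let $b_i$ be the number farther in $Y$ only, and $e_i$ the number farther in both.

**Lemma 11 (local terms).** *W.h.p., for the data and for the surrogate, and uniformly in $i$, we have $1-\varepsilon^+<\rho_i\le1-\varepsilon^-$ and*
$$\xi_i=(1+o(1))\frac{e_i}{k}-(1+o(1))\frac{a_ib_i}{k^2}.\tag{4}$$
*Moreover, $\xi_i=0$ unless $X_{\sigma(i)}$ and $Y_i$ are both $t^+$-extreme.*

*Proof.* The lower bound on $\rho_i$ follows from $|N_i^\circ|<k$.

For the upper bound, call a point *extreme* if one of its components in $(X,Y,U)$ is $2t_0$-extreme. The set $\bigcup_{j\in N_i}\Gamma_j$ contains $O(k\ell^2t_0)$ extreme points on average. By Chernoff's inequality, w.h.p. it contains at most $k/\ell^6$ of them, for every $i$.

By Lemma 10, at most $2k/\ell^3$ indices $j\in N_i$ then have an extreme point in $\Gamma_j$. All other $j\in N_i$ are within joint distance $1-\varepsilon^-$ of $i$, by Lemma 8. By (2) there are at least $k$ of them.

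With $\kappa=k_{XYZ,i}$, and dropping the index $i$,
$$\xi=\big[g(\kappa+a+b+e)-g(\kappa+a+b)\big]+\big[g(\kappa+a+b)-g(\kappa+a)-g(\kappa+b)+g(\kappa)\big].$$
All arguments lie in $[k,|N_i|]$. On this interval $g'\sim1/k$ and $g''\sim-1/k^2$, for both $\psi$ and $\log$. This proves (4).

If $X_{\sigma(i)}$ is not $t^+$-extreme, the lower bound on $\rho_i$ and Lemma 8 give $a=e=0$, so $\xi=0$. The same argument applies to $Y_i$. ∎

### B.3 Proofs of Theorem 4 and Proposition 5

Abbreviate $p=p(\varepsilon)$, $m=m(\varepsilon)$ and $\mu=\sum_\gamma\pi_\gamma p_\gamma(\varepsilon_\gamma)$. Regular variation gives $p(t)\asymp p$ and $m(t)\asymp m$ for $t\asymp\varepsilon$. As every $p_\gamma$ is nondecreasing, it also gives $\mu\asymp p$ and
$$0\le\pi_\gamma\big(p_\gamma(t_\gamma^+)-p_\gamma(t_\gamma^-)\big)\le p(t_\gamma^+)-p(t_\gamma^-)=o(p).\tag{5}$$

We have $\ell=\varepsilon^{-o(1)}$, $t_0=\varepsilon^{1+o(1)}$, $m=\varepsilon^{1/\eta+o(1)}$ and $p=\varepsilon^{2/\eta+o(1)}$. Since $1/\eta<2$, for every fixed $s$,
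$$\ell^s\varepsilon^2=o(m),\qquad\ell^s\big(\varepsilon^4+m\varepsilon^2+m\,m_U(2t_0)+pt_0+p/k\big)=o(p).\tag{6}$$

Let $E_{ij}^\pm$ be the event that $|X_i-X_j|$ and $|Y_i-Y_j|$ both exceed $1-t^\pm$. Lemmas 8 and 11, together with (3), give for the original data
$$\mathbf 1\{i\text{ is not }U\text{-extreme}\}\sum_{j\in N_i^\circ}\mathbf 1_{E_{ij}^-}\ \le\ e_i\ \le\ \sum_{j\in N_i}\mathbf 1_{E_{ij}^+}.\tag{7}$$

**Part (a): counting pairs.** Let $\mathcal P$ be a $\mathcal G$-measurable set of ordered pairs $(i,j)$ with $j\in N_i$, and let $\mathcal P_\gamma$ be its part in cluster $\gamma$.

Events belonging to disjoint pairs are independent. If two pairs share exactly one index, both events occur with probability $O(pm)$, because the third point must lie in a corner. The number of events that occur thus has variance $O(nkp+nk^2pm)$. Under the hypotheses of (a), this is $o((nkp)^2)$. With (5),
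$$\sum_{(i,j)\in\mathcal P}\mathbf 1_{E_{ij}^\pm}=\sum_\gamma|\mathcal P_\gamma|\,p_\gamma(\varepsilon_\gamma)+o_P(nkp).\tag{8}$$

**Part (a): the data.** The indicator in (7) removes $O(nk\,m\,m_U(2t_0))$ pairs on average. So (2), (6) and (8) give $\sum_ie_i=nk(\mu+o_P(p))$.

The product $a_ib_i$ is at most the number of ordered pairs of distinct $j,l\in N_i$ for which $X_i,Y_i,X_j,Y_l$ are all $t^+$-extreme. Hence
$$\frac1{nk^2}\sum_ia_ib_i=O_P(m\varepsilon^2)=o_P(p).\tag{9}$$
By (4), $\hat I=\mu+o_P(p)$.

**Part (a): the surrogate.** By (4), $\hat I^*\le(1+o(1))\sum_ie_i^*/(nk)$, where $e_i^*$ is the count $e_i$ of the surrogate. A point $j$ counted by $e_i^*$ lies in $N_i$ and has $\sigma(i)\ne\sigma(j)$. There are four cases.

1. Suppose $\{\sigma(i),\sigma(j)\}\ne\{i,j\}$. Then $X_u,X_v,Y_i,Y_j$ are $t^+$-extreme for some distinct $u\in\Gamma_i$, $v\in\Gamma_j$ with $\{u,v\}\ne\{i,j\}$. These two pairs share at most one index. A union bound over $(u,v)$ bounds the expected count by $O(nk\ell^4(\varepsilon^4+m\varepsilon^2))$.
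2. Suppose $\sigma$ swaps $i$ and $j$. Then $j\in\Gamma_i$ and $E_{ij}^+$ occurs. The expected count is $O(n\ell^2p)$.
3. Suppose both points are fixed and $i\in S$. Then $E_{ij}^+$ occurs and some point of $\Delta_i$ is $U$-extreme. Distinguishing whether that point belongs to $\{i,j\}$, the expected count is $O(nk\ell^3(m\,m_U(2t_0)+pt_0))$.
4. Suppose both points are fixed and $i\notin S$. Then $E_{ij}^+$ occurs. By (8), the count is at most $nk((1-\beta)\mu+o_P(p))$.

By (6), the first three counts are $o_P(nkp)$. Therefore
$$\hat I-\hat I^*\ge\beta\mu-o_P(p).$$
Since $\mu\asymp p$ and $1/\beta=O_P(1)$, the right side is positive w.h.p.

**Part (b).** The upper bounds in (7) have total expectation $O(nkp)\to0$. So w.h.p. all $e_i$ vanish, and (4) gives $\xi_i\le0$.

**Part (c).** By Lemmas 10 and 11, a nonzero local term requires some $i$ and $u\in\Gamma_i$ such that $X_u$ and $Y_i$ are $t^+$-extreme. This has probability $O(nm+n\ell^2\varepsilon^2)=O(nm)\to0$.

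Now add further noise columns. Keep $t_0$, $\varepsilon^+$ and $t^+$ unchanged, and define $\Gamma_i$ from all noise columns. Distances can only increase. Hence the lower bound on $\rho_i$, statement (3) and the inclusion $\Lambda_i\subseteq\Gamma_i$ remain valid, as does Lemma 8 for the original columns. The argument used nothing else. ∎

**Proof of Proposition 5.** Conditional independence gives $m(t)=O(t^2)$ and $p(t)=O(t^4)$. The upper bound in (7), the count leading to (9), and (4) then yield $\hat I=O_P(\varepsilon^4)$.

Since $\sigma$ is $\mathcal G$-measurable, $X_{\sigma(i)}$ and $Y_i$ are both $t^+$-extreme with probability $O(\varepsilon^2)$. If $n\varepsilon^2\to0$, Lemma 11 shows that w.h.p. $\hat I=\hat I^*=0$. ∎

### B.4 Proof of Theorem 6

There is a single cluster. Write $\varepsilon_1$ for its $\varepsilon_\gamma$ and put $\varphi=\varphi_{\varepsilon_1}$. Let $\hat I^\sigma$ denote the estimate for the $\mathcal G$-measurable map $\sigma$, which may be the identity.

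**A common expansion.** By Lemmas 8 and 11,
$$\sum_{j\in N_i^\circ}\mathbf 1\{|X_{\sigma(j)}-X_{\sigma(i)}|>1-t^-\}\le a_i+e_i\le\sum_{j\in N_i}\mathbf 1\{|X_{\sigma(j)}-X_{\sigma(i)}|>1-t^+\}.$$
Condition also on $X_{\sigma(i)}$ and group the terms by the value of $\sigma(j)$. Each bound becomes a sum of independent indicators with weights at most $2\ell^3$. Its mean is $k(\varphi(X_{\sigma(i)})+o(\varepsilon))$ and its variance is $O(\ell^3k\varepsilon)$.

Since $k\asymp n$, the sequence $k\varepsilon$ is large. Bernstein's inequality with deviation $k\varepsilon/\ell$, and the same argument for $Y$, give w.h.p. and uniformly in $i$
$$a_i+e_i=k\big(\varphi(X_{\sigma(i)})+o(\varepsilon)\big),\qquad b_i+e_i=k\big(\varphi(Y_i)+o(\varepsilon)\big).$$
Also $a_ib_i=(a_i+e_i)(b_i+e_i)-o(k)\,e_i$.

Let $H^\sigma$ count the indices $i$ for which $X_{\sigma(i)}$ and $Y_i$ are both $t^+$-extreme. Only these indices contribute to (4), so
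$$\hat I^\sigma=\frac{1+o(1)}{nk}\sum_ie_i-\frac1n\sum_i\varphi(X_{\sigma(i)})\varphi(Y_i)+o(\varepsilon^2)\frac{H^\sigma}{n}.\tag{10}$$

**Part (a).** Write $m=m(\varepsilon)$. Since $\varepsilon^2=o(m)$, we have $H^\sigma=O_P(nm)$.

For the data, the first term of (10) is $O_P(p(t^+))=o_P(\varepsilon^2m)$. For the surrogate, that term is nonnegative, and the indices with $\sigma(i)\ne i$ contribute $O_P(\varepsilon^4)=o_P(\varepsilon^2m)$ to the second term. Thus
$$\hat I^*-\hat I\ge\frac1n\sum_{i:\,\sigma(i)\ne i}\varphi(X_i)\varphi(Y_i)-o_P(\varepsilon^2m).$$

A summand is at least $\varepsilon_1^2/4$ if $X_i$ and $Y_i$ are $(\varepsilon_1/2)$-extreme. The number of such summands is binomial with mean at least $\beta n\,m(\varepsilon_1/2)\asymp\beta nm$, which tends to infinity in probability. Hence the first term on the right is w.h.p. at least a constant times $\beta\varepsilon^2m$, and $\hat I^*>\hat I$ w.h.p. Summing over all $i$ instead shows that $\hat I<0$ w.h.p.

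**Part (b).** Since the density is bounded, for fixed $s$, any $s$ distinct variables among $X_1,Y_1,\dots,X_n,Y_n$ are all $t^+$-extreme with probability $O(\varepsilon^s)$. If $d/n\to\infty$, the proof of Proposition 5 therefore applies. Assume now that $d=o(n)$, that is, $n\varepsilon^2\to\infty$.

The sum $\sum_ie_i$ lies between two pair counts as in (7), with $X_i$ replaced by $X_{\sigma(i)}$.

*Variances.* Call $i$ and $j$ *linked* if $\{i,\sigma(i)\}$ meets $\{j,\sigma(j)\}$. Each index is linked to $O(\ell^3)$ indices, including itself. A counted pair requires four distinct variables to be extreme. Adding a new index requires at least one further extreme variable, namely its $Y$-value. It requires two if it is linked to none of the previous indices.

Two pair events are independent unless an index of one is linked to an index of the other. As $\ell^3\varepsilon\to0$, each pair count has variance
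$$O\big(n^2\varepsilon^4\,(1+\ell^3\varepsilon)(1+\ell^3\varepsilon+n\varepsilon^2)\big)=o(n^4\varepsilon^8).$$
In the same way, $\sum_i\varphi(X_{\sigma(i)})\varphi(Y_i)$ has variance $O(n\varepsilon^6)=o(n^2\varepsilon^8)$. Also $H^\sigma=O_P(n\varepsilon^2)$.

*Means.* The point $(X_{\sigma(i)},Y_i)$ has the copula density if $\sigma(i)=i$, and is uniform on the square otherwise. Linked pairs contribute only $O(n\ell^3\varepsilon^4)$ to the expected pair counts.

For an unlinked pair, each of the four ordered choices of opposite corners has volume $(t^2/2)^2$ at threshold $t$. The pair is therefore counted with probability $\varepsilon_1^4(v+o(1))$, where $v$ equals $1$, $1+A$ or $1+2A+D$ according as zero, one or two of its points are fixed. Likewise, the mean of $\varphi(X_{\sigma(i)})\varphi(Y_i)$ is $\varepsilon_1^4(1+A+o(1))$ for a fixed point and $\varepsilon_1^4$ otherwise.

Let $\theta$ be the fraction of fixed points. Let $\theta_2$ be the fraction of pairs $(i,j)$, $j\in N_i$, with both points fixed. By (2) and symmetry, a pair contains $2\theta+o(1)$ fixed points on average, and $\theta_2\le\theta+o(1)$. Replacing $N_i$ by $N_i^\circ$ changes these quantities by $o(1)$. So (10) gives
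$$\hat I^\sigma/\varepsilon_1^4=(1+2\theta A+\theta_2D)-(1+\theta A)+o_P(1)=\theta A+\theta_2D+o_P(1).$$

For the data $\theta=\theta_2=1$, and $d^2\varepsilon_1^4\to\log^2k_c$. This proves the limit of $d^2\hat I$. For the surrogate,
$$(\hat I-\hat I^*)/\varepsilon_1^4=(1-\theta)A+(1-\theta_2)D+o_P(1).$$
Under the uniform scheme, $\theta$ and $\theta_2$ tend to zero in probability. Under the local scheme, both coefficients are at least $\beta-o(1)$. In the stated cases, $\hat I-\hat I^*$ therefore has the sign of $A+D$ w.h.p. ∎

### B.5 Proof of Corollary 7

We use the following known expansion (Ledford and Tawn 1996; Hua and Joe 2011). For $s\in(-1,1)$ there is a constant $K_s>0$ such that the Gaussian copula $G_s$ with correlation $s$ satisfies, for all $x,y>0$ and as $t\to0$,
$$G_s(tx,ty)\sim K_s\,(xy)^{1/(1+s)}\,t^{2/(1+s)}\,(\log(1/t))^{-s/(1+s)}.$$

By symmetry, two opposite corners of this copula are described by $G_s$, and the other two by $G_{-s}$. Condition a point to lie in a corner square of side $t$ described by $G_s$, and divide its distances to the two sides by $t$. The resulting law converges weakly to the one with distribution function $(xy)^{1/(1+s)}$ on $[0,1]^2$.

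Two points in opposite corners differ by more than $1-t$ in both components exactly when their rescaled distances sum to less than one in both components. This event has a positive limiting probability. In both models, $m(t)$ and $p(t)$ are therefore asymptotic to positive multiples of $G_r(t,t)$ and $G_r(t,t)^2$. This gives the first part of Assumption 3 with $\eta=(1+r)/2$.

It remains to bound $m_U$ in the confounder model. Let $\Sigma$ be the correlation matrix of $(X,Y,U)$, and let $Q$ be the minimum of $w^\top\Sigma^{-1}w$ over all $w\in\mathbb R^3$ with $\min_l|w_l|\ge1$. The squared upper $t$-quantile of the standard normal law is asymptotic to $2\log(1/t)$. The tail of the $\chi^2_3$ distribution thus gives $m_U(t)\le t^{Q-o(1)}$.

The quadratic form is that of $(X,Y)$ plus a positive multiple of $(u-E[U\mid X=x,Y=y])^2$. On $|x|,|y|\ge1$, the first term has minimum $2/(1+r)$, attained only at $\pm(1,1)$. At these points the conditional mean has absolute value
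$$\frac{r_X+r_Y}{1+r_Xr_Y}<1,$$
so the second term is positive for $|u|\ge1$. Since the minimum $Q$ is attained, $Q>2/(1+r)=1/\eta$. Assumption 3 follows.

Finally, $p\asymp m^2$ and $k\asymp n$, so both hypotheses of Theorem 4(a) reduce to $n\,m(\varepsilon)\to\infty$. Here
$$n\,m(\varepsilon)\asymp\left(\frac{n^{1+r}}{d\,(\log d)^r}\right)^{1/(1+r)}.$$
If $d/d^*\to0$, this tends to infinity and Assumption 2 holds, so Theorem 4(a) applies. If $d/d^*\to\infty$, apply Theorem 4(c) to the first $\min\{d,\lfloor d^*\log n\rfloor\}$ noise variables and then add the rest. ∎
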